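# On the Solution Region for Preemptive Open Shops with a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the deadline vectors which can be met in a preemptive open shop whose jobs are all available at time zero. For at most three machines, a vector is feasible if and only if every set of operations contains a matching whose deadlines add up to at least the total length of the set. Four explicit families of inequalities suffice. With integer processing times and deadlines, a feasible instance on at most three machines has a schedule which preempts only at integer times. Moreover, $O3\mid pmtn\mid L_{\max}$ is solved in linear time after sorting. For four machines the matching condition is insufficient, and a single facet may involve all but five of the deadlines. For every fixed $m\ge 92$, meeting deadlines with integer preemptions is NP-complete. Finally, $O2\mid pmtn\mid\sum C_j$ is proved to be NP-hard in the strong sense.

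**Keywords:** open-shop problem, preemption, scheduling polyhedron, integer schedule, NP-hardness.

## 1 Introduction

In an open shop, jobs $J_1,\dots,J_n$ are processed by a set $M=\{1,\dots,m\}$ of machines. Job $J_j$ has an operation of length $p_{jk}\ge0$ on machine $k$. All jobs are available at time zero, the order of the operations is free, and preemption is allowed. The operations in progress at any moment must form a *matching*, i.e. they must belong to different jobs and different machines. A schedule is thus a finite sequence of states, each given by a matching and a duration. It is an *integer schedule* if all durations are integers. The completion time of $J_j$ is $C_j$.

We call $d=(d_1,\dots,d_n)\ge0$ *feasible* if some schedule has $C_j\le d_j$ for all $j$. The feasible vectors form the *solution region*. Minimizing a nondecreasing function of the completion times is the same as minimizing it on this region. The region is a union of $n!$ polyhedra, one for each order of the jobs, so it is enough to study
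$$\mathcal R=\{d \text{ feasible}: 0\le d_1\le\dots\le d_n\}.$$

Bräsel / Shakhlevich [4] describe the schedules of a given order by a polytope with one variable per state. They make this description explicit for unit operations and $n=m+1$. Cho / Sahni [5] test feasibility by a linear program of polynomial size. For two machines, Lawler et al. [12] minimize the maximum lateness in linear time after sorting. For three machines and arbitrary processing times, we know of no earlier description in terms of the completion times alone, and of no algorithm other than linear programming.

We determine for which $m$ the region is described by the following necessary condition.

> **Matching condition.** Every set $E$ of operations contains a matching such that the deadlines of its jobs add up to at least the total length $p(E)$ of $E$.

The main result is that *this condition is sufficient for all instances if and only if $m\le3$.*

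Section 2 proves sufficiency for three machines. Section 3 derives integer schedules and a linear-time algorithm. Section 4 shows that for four machines no description with a bounded number of deadlines per inequality exists. In Section 5 a larger fixed number of machines is used to simulate linear systems of bounded width, which makes integer scheduling NP-complete. Section 6 strengthens the NP-hardness of $O2\mid pmtn\mid\sum C_j$, due to Du / Leung [7], to NP-hardness in the strong sense. Related work is discussed in Section 7.

## 2 The Solution Region for Three Machines

Let $M=\{i,k,l\}=\{1,2,3\}$. Shops with fewer machines are included by adding operations of length zero. For $A\subseteq M$ put
$$p_j(A)=\sum_{k\in A}p_{jk},\qquad P_a(A)=\sum_{j\le a}p_j(A).$$
We abbreviate $\{i,k\}$ to $ik$. The indices $0$ and $-1$ denote fictitious jobs with no operations and with deadline zero. For all orders $(i,k,l)$ of the machines and all $-1\le a<b<c\le n$ consider
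$$P_c(k)\le d_c,\tag{1}$$
$$P_b(ik)+p_c(ik)\le d_b+d_c,\tag{2}$$
$$P_a(ik)+P_b(l)+p_c(M)\le d_a+d_b+d_c,\tag{3}$$
$$P_a(M)+p_b(M)+p_c(M)\le d_a+d_b+d_c.\tag{4}$$

**Theorem 1** *Let $m\le3$ and $0\le d_1\le\dots\le d_n$. The following statements are equivalent:*

i) *$d$ is feasible;*

ii) *$d$ satisfies the matching condition;*

iii) *$d$ satisfies (1)–(4).*

We first describe the region by inequalities with arbitrary weights. Then we decompose these weights job by job.

### 2.1 Weighted Inequalities

In this subsection $m$ is arbitrary. Suppose that the time before $d_j$ is partly occupied. Its *profile* is the vector $z=(z_S)_{S\subseteq M}$, where $z_S$ is the total time in which exactly the machines of $S$ are free. We call this time *of type $S$*. The profile is *$j$-admissible* if $J_j,\dots,J_n$ can meet their deadlines using the free time before $d_j$ and all machines after $d_j$. For a set function $f$ put $z(f)=\sum_S z_Sf(S)$.

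Give the operations weights $u_{hk}\ge0$. Let $f_j(S)$ be the maximum weight of a matching between $J_j,\dots,J_n$ and the machines of $S$. Then $f_{n+1}=0$ and $f_j=f_{j+1}*u_j$, where $u_j=(u_{jk})_{k\in M}$ and
$$(f*v)(S)=\max\Big\{f(S),\ \max_{k\in S}\big(f(S\setminus k)+v_k\big)\Big\}.$$

**Lemma 1** *A profile $z$ is $j$-admissible if and only if, for all $u\ge0$,*
$$\sum_{h\ge j}\sum_k u_{hk}p_{hk}\le z(f_j)+\sum_{h>j}(d_h-d_{h-1})f_h(M).\tag{5}$$

**Proof:** Consider a time of length $\tau$ in which the available jobs and machines do not change. The matrices of work which can be done in it form $\tau$ times the convex hull of the available matchings. Add these polytopes over all types $S$ and all intervals $[d_{h-1},d_h]$, $h>j$. The profile is admissible exactly when $(p_{hk})_{h\ge j}$ lies in the sum.

The sum is down-closed in the nonnegative orthant, so membership is decided by nonnegative linear forms. The maximum of the form $u$ on the sum is the right side of (5). ∎

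For $j=1$ and $z_M=d_1$, we obtain that an ordered vector $d\ge 0$ is feasible if and only if
$$\sum_{j,k}u_{jk}p_{jk}\le\sum_{j=1}^n\big(f_j(M)-f_{j+1}(M)\big)d_j\quad\text{for all }u\ge0.\tag{6}$$

Let $u$ be the incidence matrix $\mathbf 1_E$ of a set $E$. The job sets which can be matched within $E$ form a matroid. The coefficient of $d_j$ in (6) is 1 if the greedy algorithm, scanning $J_n,\dots,J_1$, selects $J_j$, and is 0 otherwise. The right side is therefore the largest sum of deadlines of a matching in $E$. Hence *the matching condition is (6) restricted to weights 0 and 1.*

### 2.2 The Decomposition of the Weights

Now let $m=3$, and define
$$r_B(S)=\min\{1,|S\cap B|\},\qquad q(S)=\min\{2,|S|\}.$$
We use six kinds of *moves* $g\to g'$, each with a machine set $B$. The difference $g'-g$ takes only the values 0 and 1.

| Kind | Move $g\to g'$ | $B$ | $(g'-g)(S)=1$ exactly when |
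|---|---|---|---|
| I | $0\to r_B$ | any nonempty set | $S\cap B\ne\emptyset$ |
| II | $r_M\to q$ | $M$ | $\lvert S\rvert\ge2$ |
| III | $r_M\to r_{ik}+r_l$ | $\{l\}$ | $l\in S$ and $\lvert S\rvert\ge2$ |
| IV | $r_{ik}\to q$ | $M$ | $\lvert S\rvert\ge2$ or $S=\{l\}$ |
| V | $r_{ik}\to r_i+r_k$ | $\{i,k\}$ | $S\supseteq\{i,k\}$ |
| VI | $q\to r_1+r_2+r_3$ | $M$ | $S=M$ |

To apply a move with multiplier $\mu\ge0$ to a nonnegative combination of these functions means to replace $\mu g$ by $\mu g'$. For $g\ne0$, the coefficient of $g$ must be at least $\mu$.

**Lemma 2** *Let $f=\alpha r_M+\beta r_{12}+\gamma q$ with $\alpha,\beta,\gamma\ge0$, and let $v\ge0$. Finitely many moves with $\sum\mu\mathbf 1_B\ge v$ transform $f$ into $f*v$. They consume only terms of $f$, and the resulting combination contains at most one of $r_{12},r_{13},r_{23}$.*

**Proof:** By symmetry let $v_1\ge v_2$. Write $x^+=\max\{x,0\}$. The increment $\delta=f*v-f$ has the following values, where $i\in\{1,2\}$:
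$$\begin{aligned}
\delta(i)&=(v_i-\alpha-\beta-\gamma)^+,&\delta(3)&=(v_3-\alpha-\gamma)^+,\\
\delta(12)&=(v_1-\gamma)^+,&\delta(i3)&=\max\{v_i-\beta-\gamma,\ v_3-\gamma,\ 0\},\\
\delta(M)&=\max\{v_1,v_3\}.
\end{aligned}\tag{7}$$
We produce this increment in three steps.

1\. Apply move VI with multiplier $t=\min\{\gamma,\max_kv_k\}$. Replacing $\gamma$ by $\gamma-t$ and each $v_k$ by $(v_k-t)^+$ lowers $\delta(M)$ by $t$ and changes no other value in (7). So it remains to treat the new parameters. If now $v=0$, we are done. Otherwise $\gamma=0$.

2\. If $v_1>v_3$, apply move V to $r_{12}$ with multiplier $t=\min\{\beta,v_1-v_3\}$. Replace $\beta$ by $\beta-t$, and $v_i$ by $(v_i-t)^+$ for $i=1,2$. This lowers $\delta(12)$ and $\delta(M)$ by $t$ and changes nothing else. Now $v_1\le v_3$ or $\beta=0$. In the latter case we may renumber the machines. So we can assume $v_3\ge v_1\ge v_2$.

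3\. The remaining increment is
$$\delta(i)=(v_i-\alpha-\beta)^+,\quad\delta(3)=(v_3-\alpha)^+,\quad\delta(12)=v_1,\quad\delta(13)=\delta(23)=\delta(M)=v_3.$$
Assign a move to each level $\theta\in[0,v_3)$ as follows:

- if $\theta<v_1$ and $\theta<\alpha$, move II;
- if $\theta<v_1$ and $\alpha\le\theta<\alpha+\beta$, move IV applied to $r_{12}$;
- if $\theta<v_1$ and $\theta\ge\alpha+\beta$, move I with $B=\{k:v_k>\theta\}$;
- if $\theta\ge v_1$ and $\theta<\alpha$, move III with $l=3$;
- if $\theta\ge v_1$ and $\theta\ge\alpha$, move I with $B=\{3\}$.

The multiplier of a move is the length of its set of levels. By the table, every level contributes to the sets $13$, $23$ and $M$. Exactly the levels below $v_1$ contribute to $12$. The levels contributing to $\{3\}$ are those in $[\alpha,v_3)$, and those contributing to $\{i\}$ are in $[\alpha+\beta,v_i)$. The total increment is therefore $\delta$.

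At most $\alpha r_M$ and $\beta r_{12}$ are consumed. At each level, $B\supseteq\{k:v_k>\theta\}$. Together with the first two steps this gives $\sum\mu\mathbf 1_B\ge v$ for the original $v$.

Finally, the only pair function other than $r_{12}$ which can appear is $r_{13}$. It appears only if $v_1>\alpha+\beta$. In that case $r_{12}$ is consumed completely and move III is not used. ∎

Call the set $E$ of operations counted on the left side of one of (1)–(4) a *basic set*. Write $\rho^E_j$ for the function $f_j$ belonging to the weights $\mathbf 1_E$. As $j$ decreases from $n+1$ to 1, this function changes only at the positive indices among $c,b,a$:
$$\begin{aligned}
\text{family (1):}\quad&0\xrightarrow{c}r_k,\\
\text{family (2):}\quad&0\xrightarrow{c}r_{ik}\xrightarrow{b}r_i+r_k,\\
\text{family (3):}\quad&0\xrightarrow{c}r_M\xrightarrow{b}r_{ik}+r_l\xrightarrow{a}r_1+r_2+r_3,\\
\text{family (4):}\quad&0\xrightarrow{c}r_M\xrightarrow{b}q\xrightarrow{a}r_1+r_2+r_3.
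\end{aligned}\tag{8}$$
Each change raises the value at $M$ by one. Thus (1)–(4) are precisely the inequalities (6) for the basic sets.

**Lemma 3** *For $m=3$, a profile is $j$-admissible if and only if (5) holds for the incidence matrices of all basic sets.*

**Proof:** Fix $u\ge0$. By downward induction on $j$ we find multipliers $\mu_E\ge0$ for the basic sets such that:

a) $u\le\sum\mu_E\mathbf 1_E$ on the jobs $J_j,\dots,J_n$;

b) $f_h(M)=\sum\mu_E\rho_h^E(M)$ for $h>j$;

c) $f_j=\sum\mu_E\rho_j^E$, and at most one of $r_{12},r_{13},r_{23}$ occurs in this sum.

These properties show that (5) for $u$ follows from (5) for the basic sets, so Lemma 1 completes the proof.

For $j=n+1$ all multipliers are zero. Suppose that a)–c) hold for $j+1$. They concern only the jobs after $J_j$. We may therefore discard the sets with $c\le j$ and replace every remaining index $a,b\le j$ by a fictitious one. Then $\rho_j^E=\rho_{j+1}^E$. Moreover, $E$ contains the operation of $J_j$ on machine $k$ exactly when $r_k$ is a term of $\rho_{j+1}^E$.

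After renumbering the machines, c) reads
$$f_{j+1}=\sum_k\lambda_kr_k+f,\qquad f=\alpha r_M+\beta r_{12}+\gamma q,$$
and the operation of $J_j$ on machine $k$ is already covered with weight $\lambda_k$. Put $v_k=(u_{jk}-\lambda_k)^+$. Since $f$ is monotone,
$$f_j=\sum_k\lambda_kr_k+f*v.$$

Take the moves given by Lemma 2. Move I is realized by a new basic set with $c=j$ and fictitious $a,b$. Any other move $g\to g'$ with multiplier $\mu$ is carried out on sets of total multiplier $\mu$ whose function contains the term $g$, splitting a multiplier if necessary.

- For II and III, the set consists of the three operations of $J_c$. Replace it by the set of family (4) or (3), respectively, with $b=j$ and fictitious $a$.
- For V and VI, put the one unused index of the set equal to $j$.
- For IV, replace the set by the set of family (4) with the same $c$, with $b=j$ and with fictitious $a$. If the old set belongs to family (3), add also the set counted by its term $P_b(l)$, with the old value of $b$. This set belongs to family (1).

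In each case the cover of the jobs after $J_j$ does not decrease. By (8), the sums $\sum\mu_E\rho_h^E(M)$ for $h>j$ do not change. The cover of $J_j$ grows by $\mu\mathbf 1_B$, and $\sum\mu_E\rho_j^E$ grows by $\mu(g'-g)$. Lemma 2 now gives a)–c) for $j$. ∎

**Proof of Theorem 1:** Subsection 2.1 shows that i) implies ii), and that ii) gives (6) for all basic sets. This is iii). Lemma 3 with $j=1$ shows that iii) implies i). ∎

### 2.3 An Example

Inequalities (1), (2) and (4) remain valid if one, two or three machines are regarded as identical parallel machines. Family (3) adds a new restriction. Take the jobs
$$(1,0,0),\ (0,1,0),\ (0,0,1),\ (0,0,1),\ (1,1,1)$$
and $d=(1,1,2,2,3)$. All of (1), (2) and (4) hold. But (3) with $a=2$, $b=4$, $c=5$, $l=3$ reads $7\le6$. Indeed, $J_5$ cannot start before time 1.

## 3 Integer Schedules and a Linear-Time Algorithm

We use the following case of the circulation theorem (see Ford / Fulkerson [9]). Consider a transportation problem with uncapacitated arcs and with lower and upper bounds on the total at each node. It is solvable if and only if, for every set of nodes on either side, the sum of their lower bounds is at most the sum of the upper bounds of their neighbours. If it is solvable and the bounds are integers, it has an integer solution.

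**Theorem 2** *Let $m\le3$, and let all processing times and deadlines be integers. If $d$ is feasible, then it is met by an integer schedule.*

**Proof:** We place the jobs in the order of their deadlines. Let $z$ be an integer $j$-admissible profile, and write $p(A)=p_j(A)$. A *placement* of $J_j$ is given by the amounts $x_{S,k}\ge0$, $k\in S$, processed on machine $k$ in time of type $S$. They satisfy
$$\sum_Sx_{S,k}=p(k),\qquad\sum_kx_{S,k}\le z_S.$$
The time so used changes its type from $S$ to $S\setminus k$. Adding $d_{j+1}-d_j$ units of type $M$ gives the next profile $z'$.

Call the placement *good* if $z'$ is $(j+1)$-admissible, or if $j=n$. A good placement exists. It suffices to find an integer one, since it assigns the operations of $J_j$ to distinct unit time slots.

Put $y_l=x_{M,l}$, $w_l=\sum_kx_{M\setminus l,k}$, $Y=\sum y_l$ and $W=\sum w_l$. The placement lowers $z(r_k)$, $z(q)$, $z(r_M)$ and $z(r_{ik})$ by
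$$p(k),\qquad p(M)-Y,\qquad p(M)-Y-W,\qquad p(ik)-(y_i+y_k+w_l),$$
respectively. By Lemma 3 and (8), goodness is therefore expressed by integer lower bounds on
$$Y,\qquad Y+W,\qquad y_i+y_k+w_l=Y+w_l-y_l\quad(l=1,2,3).\tag{9}$$
Choose a good placement which maximizes $Y$ and, subject to this, $W$.

1\. *$Y$ and $W$ are integers.* Moving work into unused time of type $M$ lowers no quantity in (9). Hence $Y=\min\{z_M,p(M)\}$.

If no work is done in time of a one-machine type, then $W=p(M)-Y$. If all time of the two-machine types is used, then $W=z_{12}+z_{13}+z_{23}$. Otherwise $x_{\{l\},l}>0$ for some $l$, and some two-machine type has unused time.

Moving work from a one-machine type into a two-machine type raises $W$ and lowers nothing in (9). So the types $il$ and $kl$ are used completely, the type $ik$ is not, and $x_{\{i\},i}=x_{\{k\},k}=0$.

Suppose that $x_{S,i}>0$ for some $S\ni l$. Move a small amount of this work to type $ik$, and replace it by work of machine $l$ taken from type $\{l\}$. This raises $W$ and preserves $Y$. It lowers nothing in (9), because a decrease of $y_i$ is compensated by the increases of $y_l$ and $w_l$. This contradicts the choice of the placement. The same argument applies to $k$. Hence $W=z_{il}+z_{kl}+p(ik)$, an integer.

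2\. *Rounding.* The $3\times2$ matrix with rows $(w_l,-y_l)$ has integer column sums. By the integrality of network flows, it can be rounded so that each entry and each row sum goes to its floor or ceiling and the column sums are preserved. This keeps $Y$, $W$ and every integer bound on $y_l$, $w_l$ or $w_l-y_l$. In particular, it keeps the bounds on (9), as well as $0\le y_l\le p(l)$ and $0\le w_l\le z_{M\setminus l}$.

The other amounts $x_{S,k}$ must solve a transportation problem. Machine $k$ demands exactly $p(k)-y_k$, type $M\setminus l$ supplies exactly $w_l$, and type $\{k\}$ supplies at most $z_{\{k\}}$. Its solvability conditions reduce to bounds on $Y+W$ together with
$$\begin{aligned}
w_l&\le p(ik)-Y+y_l,\\
p(l)-y_l&\le z_{\{l\}}+W-w_l,\\
p(ik)-Y+y_l&\le z_{\{i\}}+z_{\{k\}}+W.
\end{aligned}$$
These held before the rounding and are preserved by it. So an integer good placement exists. ∎

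**Corollary 1** *For $m\le3$, integer data and sorted deadlines, $O(n)$ arithmetic operations suffice to decide feasibility and to construct an integer schedule if one exists. With integer data, $O3\mid pmtn\mid L_{\max}$ and $O3\mid r_j,pmtn\mid C_{\max}$ are solved with $O(n)$ operations after sorting.*

**Proof:** For a basic set $E$, inequality (5) has the form $z(\rho_j^E)\ge\varphi_j(E)$. Here $\varphi_{n+1}(E)=0$ and, with $d_{n+1}=d_n$,
$$\varphi_j(E)=\varphi_{j+1}(E)-(d_{j+1}-d_j)\rho_{j+1}^E(M)+\sum_{k:(j,k)\in E}p_{jk}.$$
For each family, machine order and position in (8), only the largest $\varphi_j(E)$ matters. These boundedly many maxima are updated in constant time per job. They decide feasibility at $j=1$. Each placement in Theorem 2 is then found from a system of constant size.

Keep a list of time intervals for each type. A placement cuts a bounded number of intervals, and each interval which is used passes to a smaller type. The total work is therefore $O(n)$.

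To minimize $L_{\max}$, add $L$ to all nonfictitious deadlines in (1)–(4). Each inequality gives a lower bound on $L$ with denominator 1, 2 or 3, and (1) implies $d_1+L\ge0$. The numerator is a sum of terms depending separately on $a$, $b$ and $c$. Running maxima therefore give the largest bound in $O(n)$ steps. After scaling by 6, the schedule is constructed as above. The problem with release dates follows by reversing time. ∎

## 4 The Solution Region for Four Machines

For ordered deadlines, each inequality of the matching condition involves at most $m$ of them. With four machines the facets of $\mathcal R$ obey no such bound.

**Theorem 3** *For every even $n\ge10$ there is an instance with four machines and $n$ jobs for which a facet-defining inequality of $\mathcal R$ has at least $n-5$ positive coefficients. Consequently, the matching condition is insufficient for every $m\ge4$.*

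**Proof:** Let $n=2N$. List the jobs from the last deadline to the first as
$$X_0,X_1,Y_1,X_2,Y_2,\dots,X_{N-1},Y_{N-1},X_N.$$
Let $\mathcal N_s$ consist of the first $s$ jobs of this list. Let $\Pi_k$ be the machine pair $\{1,2\}$ for odd $k$ and $\{3,4\}$ for even $k$, and put $g_k=\lceil k/2\rceil$.

Define weights $u$ as follows. On both machines of $\Pi_k$, the jobs $X_k$, $X_{k-1}$ and $Y_k$, as far as they exist, have weight $g_k$. All other weights are zero.

1\. *The maximum weight of a matching in $\mathcal N_s$ is $s$.* For the upper bound we give prices to jobs and machines so that no operation weighs more than the sum of its two prices.

- For $s=2k$, each machine of $\Pi_{k+1}$ gets $g_{k-1}$, each machine of $\Pi_k$ gets $g_{k-2}$, and $X_k$, $X_{k-1}$ get 1 each.
- For $s=2k+1$, each machine of $\Pi_{k+1}$ gets $g_{k-1}$, each machine of $\Pi_k$ gets $g_k$, and $X_k$ gets 1.

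Since $g_k+g_{k-1}=k$, the prices add up to $s$.

Write a matching as (jobs on $\Pi_{k+1}$ ; jobs on $\Pi_k$), where a nonexistent job means an idle machine. For $s=2k$ the bound is attained by
$$(X_k,Y_{k-1}\,;\,X_{k-1},Z),\qquad Z\in\{X_{k-2},X_{k-3},Y_{k-2}\},\tag{10}$$
and by
$$(X_{k-2},Y_{k-1}\,;\,X_{k-1},X_k).\tag{11}$$
For $s=2k+1$ it is attained by
$$(X_k,Y_{k-1}\,;\,X_{k-1},Y_k).\tag{12}$$
Thus (6) for these weights reads $\sum_jd_j\ge\sum_{j,k}u_{jk}p_{jk}$.

2\. *The instance.* Form a schedule with phases $s=n,n-1,\dots,1$. In phase $s$, every maximum-weight matching of $\mathcal N_s$ runs for one time unit. Let $p$ be the total work done. Let the deadline of the $s$-th job of the list be the end of phase $s$. The resulting vector $d^*$ is feasible, positive and strictly increasing. It satisfies (6) for $u$ with equality.

3\. *The facet.* The weights can be divided into finitely many polyhedral cones on which all $f_j(M)$ are linear. So finitely many inequalities (6), together with the order constraints, describe the full-dimensional polyhedron $\mathcal R$.

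No order constraint is tight at $d^*$. By Farkas' lemma, the inequality for $u$ is a nonnegative combination of facet-defining inequalities (6) which are tight at $d^*$. One of them, with weights $u'$, has a positive coefficient at the deadline of $X_0$.

Tightness means that every matching used in phase $s$ has maximum $u'$-weight in $\mathcal N_s$. These families of matchings are invariant under exchanging the two machines of a pair. Averaging $u'$ over the exchanges therefore preserves this property and all maximum weights. So we may assume that each job has equal $u'$-weights on the two machines of a pair.

Comparing the matchings (10) shows that, for $k\le N-2$, the jobs $X_k$, $X_{k-1}$, $Y_k$ have a common weight $\gamma_k$ on $\Pi_k$, with $\gamma_{-1}=\gamma_0=0$. Comparing (10) with (11) gives
$$\gamma_{k+1}-\gamma_{k-1}=\gamma_k-\gamma_{k-2}\qquad(1\le k\le N-3).$$
Hence $\gamma_k=\gamma_1g_k$ for $k\le N-2$. By (10) and (12), the maximum $u'$-weight in $\mathcal N_s$ is $\gamma_1s$ for $s\le n-5$. The last $n-5$ deadlines thus all have coefficient $\gamma_1$, which is positive by the choice of $u'$.

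Every finite linear description of $\mathcal R$ contains a multiple of this inequality. Since $n-5>4$, the matching condition does not describe $\mathcal R$. For $m>4$, add machines without work. ∎

## 5 The Simulation of Linear Systems

Consider a sequence of $N$ linear inequalities with coefficients in $\{0,1,-1\}$ and integer right sides. The variables occurring in them range over $[0,U]$, where $U$ is a positive integer. A variable is *active* from the first to the last inequality containing it. The system has *width* at most $w$ if at most $w$ variables are active at each inequality.

**Theorem 4** *From a system of width at most $w$ one can construct in polynomial time an open shop with $22w+4$ machines, $O(wN)$ jobs, integer deadlines and integer processing times at most $4(w+2)U$, with the following property. Each variable is represented by the amount of a specified operation processed after a specified integer time. Feasible schedules represent exactly the solutions of the system, and feasible integer schedules exactly its integer solutions.*

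**Proof:** Call $v$ and $\bar v=U-v$ the *literals* of a variable $v$. Write inequality $t$ as "a sum of at most $w$ literals is at most $c_t$". If some $c_t<0$, any infeasible instance will do. So assume $0\le c_t\le wU$. Put $L=(w+2)U$. Points of time are given below in multiples of $L$, and amounts of work in the original unit.

1\. *Tracks.* A *track* $[s,e]$ is one machine during this interval. Every job with an operation on the track has its deadline in $(s,e]$. A one-operation *closing job* with deadline $e$ brings the total load of the track to $(e-s)L$.

If the time axis of a machine is partitioned into tracks, then the operations of its first track fill that track completely. By induction, every operation is processed within its own track.

A *quota $c$ at time $\theta$* is a further one-operation job of length $(\theta-s)L-c$ with deadline $\theta$. It leaves at most $c$ units of the track before $\theta$ to the other jobs.

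2\. *The instance.* For each inequality $t$ take a track $K_t=[t-1,t+3]$ with quota $c_t$ at time $t$.

Let $\ell$ be a literal whose variable is active from $t_0$ to $t_1$. For $t_0\le t\le t_1+1$ take a track $R(\ell,t)=[t-1,t+3]$ with quota $U$ at time $t+1$. The two literals of a variable share their first track: $R(v,t_0)=R(\bar v,t_0)$.

For $t_0\le t\le t_1$ take a job $J(\ell,t)$ with deadline $t+3$ and with the operations in the table. The last two operations are present only if $\ell$ occurs in inequality $t$. The four columns on the right are used in part 4.

| Operation | Track | Length | $[t-1,t]$ | $[t,t+1]$ | $[t+1,t+2]$ | $[t+2,t+3]$ |
|---|---|---|---|---|---|---|
| input | $R(\ell,t)$ | $U$ | $U-\lambda$ | 0 | 0 | $\lambda$ |
| output | $R(\ell,t+1)$ | $U$ | 0 | $\lambda$ | 0 | $U-\lambda$ |
| filler | own track $[t+1,t+3]$ | $2L-U$ | 0 | 0 | $L$ | $L-U$ |
| reading | $K_t$ | $U$ | $\lambda$ | $U-\lambda$ | 0 | 0 |
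| filler | own track $[t,t+3]$ | $L-U$ | 0 | $L-U$ | 0 | 0 |

A period $[t,t+1]$ lies in at most 4 tracks $K$, $4w$ shared tracks, $8w$ other tracks $R$ and $10w$ filler tracks. Since tracks are intervals, they fit on $22w+4$ machines. Fill the gaps with one-period tracks carrying only a closing job. The tracks of one job overlap, so they lie on different machines.

3\. *From a schedule to a solution.* Let $\lambda(\ell,t)$ be the amount of the input of $J(\ell,t)$ processed after time $t+1$. Let $\omega$ be the amount of its output processed before $t+1$. The work of the job after $t+1$ gives
$$\lambda(\ell,t)+(U-\omega)+(2L-U)\le2L,$$
so $\omega\ge\lambda(\ell,t)$. For $t<t_1$, the quota of $R(\ell,t+1)$ gives $\omega+U-\lambda(\ell,t+1)\le U$. Hence $\lambda(\ell,t)$ is nondecreasing in $t$.

The quota of the shared track gives $\lambda(v,t_0)+\lambda(\bar v,t_0)\ge U$. Put $v=\lambda(v,t_0)$. Then the value of each literal $\ell$ is at most $\lambda(\ell,t)$ for all $t$.

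If $\ell$ occurs in inequality $t$, let $\kappa$ be the amount of the reading operation processed before time $t$. The work of the job after $t$ gives
$$\lambda(\ell,t)+U+(2L-U)+(U-\kappa)+(L-U)\le3L,$$
so $\kappa\ge\lambda(\ell,t)$. The quota of $K_t$ now implies inequality $t$. An integer schedule gives integer values.

4\. *From a solution to a schedule.* Let $\lambda$ be the value of $\ell$, and distribute the work of $J(\ell,t)$ as in the table. All quotas are respected, and no job or track has more than $L$ units in a period. Distribute the quota jobs, and then the closing jobs, over the remaining capacity.

An open shop whose job lengths and machine loads are at most $L$ has a preemptive schedule of length $L$ (Gonzalez / Sahni [11]). For integer data this schedule can be chosen integer, by König's edge-colouring theorem. Apply this to each period. ∎

**Corollary 2** *Let $m\ge92$ be fixed.*

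i) *It is NP-complete to decide whether an instance with integer data, encoded in binary, has an integer schedule meeting its deadlines.*

ii) *There are feasible instances with integer deadlines and bounded integer processing times such that the durations of a feasible schedule can all be multiples of $1/Q$, for a positive integer $Q$, only if $Q\ge2^{\Omega(n)}$.*

**Proof:** i) The integer amounts of work between consecutive deadlines form a certificate, again by König's theorem.

For hardness take an instance of SUBSET SUM [10], and write each equation as two consecutive inequalities. Start with a variable $s=0$. For each item introduce a variable $y\le1$ and scan the binary digits of the item, beginning with the lowest. At a digit 1, introduce $s'=s+y$ and continue with $s'$. Between digits, introduce $y'=y$ and $y''=y+y'$ and continue with $y''$. Finally, require the last $s$ to equal the target.

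Let $U$ be the sum of the items. The system has an integer solution exactly when some subset has the target sum. Its width is at most 4, so 92 machines suffice.

ii) Take $U=1$ and the equations $v_0=1$, $v_h=v'_h$, $v_{h-1}=v_h+v'_h$ for $h=1,\dots,H$. The width is 3, there are $O(H)$ jobs, and every feasible schedule represents $v_H=2^{-H}$. ∎

## 6 The Total Completion Time on Two Machines

For $m=2$ it suffices to require (1) and to require (2) for the two real machines. Indeed, the left sides of the remaining inequalities (2)–(4) are at most $P_b(M)+p_c(M)$. Nevertheless, the choice of the best job order is difficult.

**Theorem 5** *The problem $O2\mid pmtn\mid\sum C_j$ is NP-hard in the strong sense, even if all jobs but one have the same total length.*

**Proof:** We use the strongly NP-complete problem 3-PARTITION [10]. Integers $x_1,\dots,x_{3h}$ with $H/4<x_i<H/2$ and sum $hH$ are to be split into $h$ groups of sum $H$. Take $n=4h+1$ jobs:

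- one short job $(H,0)$;
- $h$ separators $(2H,0)$;
- an item job $(H-x_i,H+x_i)$ for each $i$.

The load of machine 1 is $nH$. We show that a partition exists if and only if $\sum C_j\le n(n+1)H/2$ can be achieved.

Number the jobs of a schedule in the order of completion, and put $C_0=0$. By (2) and (1),
$$C_{j-1}+C_j\ge P_j(M)\ge(2j-1)H\quad(1\le j\le n),\qquad C_n\ge nH.\tag{13}$$
Adding these inequalities gives $2\sum C_j\ge n(n+1)H$.

Suppose that equality holds. Then all of (13) are tight. So the short job is first, $P_j(M)=(2j-1)H$ and $C_j=jH$. Put $D_j=jH-P_j(1)$. Inequality (1) for the two machines says exactly that
$$0\le D_j\le H.\tag{14}$$
We have $D_1=0$. An item job raises $D$ by $x_i$, and a separator lowers it by $H$. By (14), $D$ equals $H$ just before each separator and 0 just after it. The items before the first separator, and those between consecutive separators, therefore form $h$ groups of sum $H$.

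Conversely, let a partition be given. Put the short job first, and then the groups, each followed by a separator. Set $d_j=jH$. Then (14) holds, and hence so does (1). For $1\le b<c$,
$$P_b(M)+p_c(M)=(2b+1)H\le d_b+d_c.$$
Also $p_c(M)\le d_c$ for all $c$. So (2) holds, and $d$ is feasible by Theorem 1. ∎

## 7 Concluding Remarks

The results relate to earlier work as follows.

- For equal deadlines the feasibility criterion is that of Gonzalez / Sahni [11]. For two machines the linear-time algorithm is due to Lawler et al. [12], and we claim no novelty for this case of Theorems 1 and 2. For unit operations and any $m$, deadlines were treated by Tautenhahn [16]. Lemma 1 is a dual form of the linear models in [4] and [5].
- Conditions which bound a set of edges by matching numbers are familiar in edge colouring; see Marcotte / Seymour [14]. The functions $f_j$ are substitutes valuations. Balkanski / Paes Leme [2] show that on at most four elements such a valuation is, up to an affine term, a nonnegative combination of matroid rank functions. Lemma 3 requires more, namely one decomposition compatible with the whole sequence of jobs.
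- Theorem 4 is in the spirit of the universality theorem of De Loera / Onn [6] for three-way transportation polytopes, and the doubling of variables is a standard device. The hardness of timetabling, proved by Even et al. [8], uses an unbounded number of machines and general availability periods. Corollary 2 uses a fixed number of machines and deadlines only. Its second part complements the upper bounds on denominators of Baptiste et al. [3].
- For the total completion time, strong NP-hardness was known for two machines without preemption (Achugbue / Chin [1]), for three machines with preemption (Liu / Bulfin [13]), and for two machines with preemption and release dates (Sriskandarajah / Wagneur [15]). Theorem 5 excludes a pseudopolynomial algorithm for the problem of Du / Leung [7], unless P = NP.

The bound of three machines is exact for the matching condition. We have not shown that it is exact for integer schedules. We do not know whether Theorem 2 holds for four machines, and the complexity of integer feasibility for $4\le m\le91$ remains open. No attempt was made to minimize the constant 92.
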